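\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MB}{\texttt{MB-WISH}}
\DeclareMathOperator{\Var}{var}

\title{Discrete Integration with Sparse Toeplitz Hashes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maity, Mazumdar and Pal (2018) approximate a sum of nonnegative weights over
$\ff_q^n$ within a constant factor by optimizing under random affine
constraints. They suggest drawing the constraints from a sparse Toeplitz
matrix, which gives short rows and needs little randomness, but they do not say
what accuracy results. The rows of such a matrix are strongly dependent, so the
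known analyses of sparse hashing do not apply.

We nearly determine this accuracy. Fix $q$, and let each diagonal independently
be uniform with probability $p$ and zero otherwise, where $p$ is bounded away
from $1$. For constant $p$, the worst-case approximation factor of their
algorithm lies between $n^{\Omega(1/p)}$ and $n^{O(\log(2/p)/p)}$. For general
$p$, the factor is $e^{o(n)}$ if and only if $np/\log n\to\infty$. The same
method gives a leftover hash lemma for sparse Toeplitz matrices whose worst-case
entropy loss is tight up to a constant factor, for all such $p$ and all errors.
Over $\ff_2$, with constant bias and constant error, the loss is
$\Theta(\log n\log\log n)$ bits, whereas the known bound for a biased seed is
linear in $n$. The upper bounds also hold when the diagonals form a
Santha--Vazirani source. Finally, we recover the original constant factor with a
stack of Toeplitz blocks that has $O(n\log^3 n)$ nonzero entries in expectation.
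\end{abstract}

\section{Introduction}

Partition functions, permanents and model counts are all instances of
\emph{discrete integration}. Given a nonnegative function $w$ on
$\Omega=\ff_q^n$, the task is to compute
\begin{equation}\label{eq:main}
W=\sum_{x\in\Omega}w(x).
\end{equation}
The \texttt{WISH} algorithm of Ermon et al.~\cite{wish} estimates
\eqref{eq:main} for $q=2$ by asking a MAX-oracle for the largest weight subject
to random parity constraints. Maity, Mazumdar and Pal~\cite{mmp} extended it to
larger alphabets. Their algorithm, \MB, fixes a set $B\subset\ff_q$ of $r<q/2$
symbols and asks for
\begin{equation}\label{eq:oracle}
\max\{w(x): Ax+b\in B^m\},
\end{equation}
where $A\in\ff_q^{m\times n}$ and $b\in\ff_q^m$ are uniform. It returns a
$(q/r)^2$-approximation of $W$.

A uniform matrix is costly in two ways. It takes $mn$ random symbols, and its
long rows are hard on solvers. A Toeplitz matrix removes the first cost
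\cite{mnt,parity}. A matrix with independent sparse entries removes the second
\cite{ldpc,zhao,ma}. Appendix~A of~\cite{mmp} proposes to do both at once, by
using a Toeplitz matrix in which most diagonals are zero. It remarks that the
universality of this family allows \MB\ to be analyzed, but states no
approximation factor. In this paper we ask how far this proposal can be taken.

We call a random Toeplitz matrix \emph{$p$-sparse} if each diagonal is
independently \emph{active} with probability $p$, active diagonals carry
independent uniform elements of $\ff_q$, and the other diagonals are zero. For
$q=2$ the diagonals are Bernoulli$(p/2)$ bits.

\medskip
\noindent{\bf Why the existing analyses do not suffice.}
\begin{itemize}
\item (Universality.) Two points at Hamming distance one collide with
probability $(1-p+p/q)^m$. This is exponentially larger than $q^{-m}$, so a
variance bound based on the worst pair loses a factor exponential in $m$.
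\item (Treating the seed as a weak source.) Hayashi and Tsurumaru~\cite{ht}
handle a nonuniform seed through its min-entropy. The price is proportional to
the entropy that the seed lacks, which is $\Omega(n)$ for every constant $p<1$.
\item (Arguing as for independent entries.) Independent sparse entries are well
understood \cite{br,bg,ldpc,zhao,ma}. Those proofs multiply collision
probabilities across rows, or apply a new row to the points that survived the
earlier rows. In a Toeplitz matrix, the earlier rows determine all but one entry
of the new row.
\end{itemize}

\noindent{\bf Our contributions.}
In this summary $q$ is fixed, $2\le q/r\le4$, and $p$ is bounded away from $1$.
Put
\[
V(z)=z\ln(en/z)\quad\text{for }0<z\le n,\qquad V(z)=n\quad\text{for }z>n .
\]
For $z\ge1$ this is the logarithm of the volume of a Hamming ball of radius $z$,
up to a constant factor.

First, we show that the worst-case approximation factor $F$ of \MB\ with
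$p$-sparse Toeplitz matrices satisfies
\begin{equation}\label{eq:summary}
\Omega\Big(\min\Big\{n,\frac{\ln n}{p}\Big\}\Big)\ \le\ \ln F\ \le\
O\Big(V\Big(\frac1p\ln\frac ep\Big)\Big)
\end{equation}
(Theorems~\ref{thm:wish} and~\ref{thm:lower}). Thus any constant bias, however
small, destroys the constant factor. On the other hand, any constant density,
however low, keeps the factor polynomial. An expected $\omega(\log n)$ nonzero
diagonals are necessary and sufficient for the algorithm to find $\ln W$ within
$o(n)$ for every $w$. The two sides of \eqref{eq:summary} can differ by a factor
$O(\ln(e/p))$, which we have not been able to remove.

Second, we prove an analogue of the leftover hash lemma~\cite{ill} for these
matrices, and here the bounds match. Let $N$ count the points of a set that
satisfy the constraints in \eqref{eq:oracle}, and let $\mu=\E N$. Over all sets
and all $m$, the size of $\ln\mu$ needed to guarantee
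$\E|N/\mu-1|\le\epsilon$, for $\epsilon\le1/2$, is
\begin{equation}\label{eq:loss}
\Theta\Big(V\Big(\frac1p\ln\frac{\ln n}{p\epsilon}\Big)\Big)
\end{equation}
(Theorems~\ref{thm:lhl} and~\ref{thm:lower}). For $q=2$, this is the entropy
loss of Toeplitz hashing as a strong extractor with a biased seed. For constant
$p$ and $\epsilon$ it is $\Theta(\log n\log\log n)$. We know of no earlier bound
that is sublinear in $n$. The upper bounds in \eqref{eq:summary} and
\eqref{eq:loss} do not need independent diagonals: a Santha--Vazirani
source~\cite{sv} is enough.

Third, for $r<q/2$ we restore the factor $(q/r)^2$ of~\cite{mmp} by stacking
$O(\log n)$ Toeplitz blocks of different densities. Each hash has entropy $O(n)$
and an expected $O(n\log^3n)$ nonzero entries (Theorem~\ref{thm:graded}).

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:back} sets up the notation and explains the method.
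Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} the
lower bounds. Section~\ref{sec:graded} gives the stacked construction.

\section{Background and our techniques}\label{sec:back}

Throughout, $q$ is a prime power, $B\subset\ff_q$ has $r$ elements, and
\[
t=q/r\in[2,4],\qquad \rho=1/t .
\]
This covers the choice $r=\lfloor(q-1)/2\rfloor$ of~\cite{mmp} for all $q>2$, as
well as parity constraints ($q=2$, $r=1$). The vector $b$ is always uniform and
independent of $A$. The function $V$ is nondecreasing, and $V(Cz)\le CV(z)$ for
$C\ge1$.

We reverse the order of the variables, so that an $m\times n$ Toeplitz matrix
has entries $A_{ij}=a_{i+j}$. Its seed $(a_2,\dots,a_{m+n})$ is a
\emph{$p$-SV source}, for $0<p\le1$, if
\[
\Pr(a_h=v\mid a_2,\dots,a_{h-1})\ge p/q\qquad\text{for all $h$ and all }v\in\ff_q .
\]
The seed of a $p$-sparse matrix is an example. More generally, call row $i$ of a
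random matrix \emph{$p$-fresh} if, for all $j$ and $v$,
\begin{equation}\label{eq:fresh}
\Pr\big(A_{ij}=v\ \big|\ A_{hl}:\ h\le i,\ l\le j,\ (h,l)\ne(i,j)\big)\ge p/q .
\end{equation}
The entries in the condition have $h+l<i+j$. Hence every row of a Toeplitz
matrix with a $p$-SV seed is $p$-fresh.

Fix a nonempty set $S\subseteq\Omega$. Let $S_i$ be the set of $x\in S$ with
$(Ax+b)_h\in B$ for all $h\le i$, and write
\[
N_i=|S_i|,\qquad \mu_i=\E N_i=|S|t^{-i},\qquad Z_i=N_i/\mu_i .
\]
We write $N,\mu,Z$ for $N_m,\mu_m,Z_m$. The accuracy of \MB\ is governed by how
large $\mu$ must be before $N>0$ becomes likely.

We would like to show that row $i$ keeps about a $\rho$ fraction of $S_{i-1}$.
Bogdanov and Rosen~\cite{br} argue row by row in this way when the rows are
independent. We cannot condition on $S_{i-1}$, because it depends on nearly all
the randomness in row $i$. Instead, we build $S_{i-1}$ and row $i$
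\emph{together, one column at a time}. After $j$ columns, we group the points by
their last $n-j$ coordinates, and we track the survivors in each group for every
possible offset of the first $i-1$ rows. The next column merges the groups $q$
at a time. Its first $i-1$ entries decide which groups merge. Its $i$th entry,
which is still random by \eqref{eq:fresh}, decides whether their biases add up
or cancel.

One symbol controls all these merges, so they may be perfectly correlated. We
therefore use a potential that is a sum over groups, for which linearity of
expectation is enough. A group of size $M$ and relative bias $\xi$ contributes
$M^{1+\kappa}\xi^K$. A small $\kappa$ handles merges of comparable groups, and a
large $K$ handles the merge of a small group into a large one. The potential
hardly grows, and so large groups must have small bias.

The lower bounds use sets of low-weight vectors and subcubes, which a sparse row
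often fails to touch. Bogdanov and Guo~\cite{bg} used low-weight sources,
together with read-$k$ families~\cite{glss}, against sparse extractors. Our
examples adapt theirs. We also need to make the cell \emph{empty}, which is
stronger than making its size atypical.

\section{\MB\ with sparse Toeplitz hashes and its analysis}\label{sec:upper}

Algorithm~\ref{alg} is the algorithm of~\cite{mmp}, with the hash family as an
input. A maximum over the empty set is $0$.

\begin{algorithm}[ht]
\caption{\MB\ with a given hash family}\label{alg}
\begin{algorithmic}
\REQUIRE an odd integer $\ell$, and $n'=\lceil n\log_tq\rceil$
\STATE $M_0=\max_{x\in\Omega}w(x)$
\FOR{$i=1,\dots,n'$}
\STATE Draw $\ell$ independent pairs $(A,b)$ with $i$ rows from the family
\STATE $M_i=$ the median of the $\ell$ values $\max\{w(x):Ax+b\in B^i\}$
\ENDFOR
\STATE Return $\hat W=M_0+\sum_{i=1}^{n'}(t^i-t^{i-1})M_i$
\end{algorithmic}
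\end{algorithm}

\begin{theorem}\label{thm:wish}
Let $0<p\le1$ and $0<\delta<1$. Run Algorithm~\ref{alg} with
$\ell\ge8\ln(2n'/\delta)$, using Toeplitz matrices with $p$-SV seeds. For every
$w\ge0$, with probability at least $1-\delta$,
\[
\frac{W}{4\Gamma}\le\hat W\le4W,\qquad\text{where}\quad
\ln\Gamma=100\ln q\cdot V\Big(\frac1p\ln\frac{eq}p\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lhl}
Let $0<p\le1$ and $0<\epsilon\le1/2$, and let $A$ be an $m\times n$ Toeplitz
matrix with a $p$-SV seed. Then $\E|N/\mu-1|\le\epsilon$ for every set $S$ with
\[
\ln\mu\ge20\ln q\cdot V\Big(\frac1p\ln\frac{15\ln(q^2n)}{p\epsilon}\Big).
\]
\end{theorem}

For $q=2$, let $X$ be uniform on $S$ and independent of $A$, and let $U$ be
uniform on $\ff_2^m$. Then $\E|N/\mu-1|$ is twice the total variation distance
between $(A,AX)$ and $(A,U)$. A source of integer min-entropy $k$ is a mixture
of uniform distributions on sets of size $2^k$. So Theorem~\ref{thm:lhl} applies
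to all such sources, with entropy loss $k-m=\log_2\mu$. For example, for each
constant $\gamma>0$ one can take $p=O(\log n/n)$, $\epsilon=1/n$ and any
$m\le k-\gamma n$. The hash is then the XOR of an expected $O(\log n)$ shifts of
its input.

Both proofs use a parameter $\lambda\ge1$, chosen later, and the quantities
\begin{equation}\label{eq:par}
\kappa=\frac{p}{5\ln q},\qquad
K=2+\log_q\max\Big\{1,\frac{np}{\lambda}\Big\},\qquad \eta=\frac\kappa K .
\end{equation}
Note that $\kappa<1/3$ and $K\ge2$. Since
$1/\eta=(5/p)\ln(q^2\max\{1,np/\lambda\})$, we have
\begin{equation}\label{eq:eta}
\frac1\eta\le\frac{5\ln(q^2n)}p,\qquad\text{and}\qquad
\frac\lambda\eta\le10\ln q\cdot V(\lambda/p)\quad\text{if }\lambda/p\le n .
\end{equation}
For $f:\ff_q\to\mathbb R$ put $\|f\|^2=q^{-1}\sum_yf(y)^2$. Define
\[
\Phi(f,M)=\frac{\|f\|^K}{M^{K-1-\kappa}}\quad\text{for }M>0,\qquad \Phi(0,0)=0 .
\]
We begin with a single merge.

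\begin{lemma}\label{lem:merge}
For $c\in\ff_q$, let $M_c\ge0$ and let $f_c:\ff_q\to\mathbb R$ have mean zero,
with $f_c=0$ if $M_c=0$. Let $a$ take each value in $\ff_q$ with probability at
least $p/q$. Put $f(y)=\sum_cf_c(y+ac)$ and $M=\sum_cM_c$. Then
\[
\E\,\Phi(f,M)\le\exp(\kappa q^{1-K})\sum_c\Phi(f_c,M_c).
\]
\end{lemma}

\begin{proof}
We may assume that $L=\sum_c\|f_c\|$ is positive. Let $u_c=\|f_c\|/L$,
$s=1-\max_cu_c$ and $H=-\sum_cu_c\ln u_c$. By the triangle inequality, the
variable $Y=1-\|f\|/L$ always lies in $[0,2s]$.

Suppose first that $a$ is uniform. For uniform $y$ and $c\ne c'$, the pair
$(y+ac,y+ac')$ is uniform on $\ff_q^2$. The cross terms therefore vanish, and
\[
\E\|f\|^2=\sum_c\|f_c\|^2\le(1-s)L^2 .
\]
Hence $\E Y\ge1-\sqrt{1-s}\ge s/2$. If $s>0$, convexity gives
$(1-Y)^K\le e^{-KY}\le1-\frac{Y}{2s}(1-e^{-2Ks})$, and so
\[
\E(1-Y)^K\le1-\tfrac14(1-e^{-2Ks})\le1-\tfrac15\min\{1,Ks\}.
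\]
This bound is trivial if $s=0$.

In general, the law of $a$ is a mixture that gives weight $p$ to the uniform
law. On the rest of the mixture we use $\|f\|\le L$. Since $p/5=\kappa\ln q$,
\begin{equation}\label{eq:gain}
\E\|f\|^K\le L^K\exp\big(-\kappa\min\{1,Ks\}\ln q\big).
\end{equation}

Next, Jensen's inequality and then H\"older's inequality give
\[
L^Ke^{-\kappa H}\le L^K\Big(\sum_cu_c^{1+\frac{\kappa}{K-\kappa}}\Big)^{K-\kappa}
=\Big(\sum_c\Phi(f_c,M_c)^{\frac1{K-\kappa}}
M_c^{\frac{K-1-\kappa}{K-\kappa}}\Big)^{K-\kappa}
\le M^{K-1-\kappa}\sum_c\Phi(f_c,M_c).
\]
In view of \eqref{eq:gain}, it remains to show that
$H-\min\{1,Ks\}\ln q\le q^{1-K}$. If $Ks\ge1$, this follows from $H\le\ln q$. If
$s=0$, then $H=0$. Otherwise we use
\[
H\le-(1-s)\ln(1-s)+s\ln(q/s)\le s\ln(eq/s)
\]
to get $H-Ks\ln q\le s\ln(eq^{1-K}/s)\le q^{1-K}$, because $\ln(ez)\le z$.
\end{proof}

Let $g=(\one_B-\rho)/\sqrt{\rho(1-\rho)}$, which has mean zero and norm one.
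Define
\[
F_i(y)=\sum_{x\in S_{i-1}}g\big(y+(Ax)_i\big),\qquad
\xi_i=\frac{\|F_i\|}{N_{i-1}},
\]
with $\xi_i=0$ if $N_{i-1}=0$. We call $\xi_i$ the \emph{bias} of row $i$. The
function $F_i$ is independent of $b_i$, and
$N_i-\rho N_{i-1}=\sqrt{\rho(1-\rho)}\,F_i(b_i)$. Thus
\begin{equation}\label{eq:incr}
Z_i-Z_{i-1}=\sqrt{t-1}\;F_i(b_i)/\mu_{i-1}.
\end{equation}
All our upper bounds follow from the next estimate.

\begin{lemma}\label{lem:moment}
If row $i$ is $p$-fresh, then
$\E\big[Z_{i-1}^{1+\kappa}\xi_i^K\big]\le e^\lambda\mu_{i-1}^{-\kappa}$.
\end{lemma}

\begin{proof}
Let $v_j\in\ff_q^{i-1}$ consist of the first $i-1$ entries of column $j$. For
$0\le j\le n$, a suffix $\sigma\in\ff_q^{n-j}$ and an offset $z\in\ff_q^{i-1}$,
define
\begin{align*}
G_j^{\sigma,z}&=\Big\{x\in S:\ (x_{j+1},\dots,x_n)=\sigma,\ \
z+\sum_{l\le j}x_lv_l\in B^{i-1}\Big\},\\
f_j^{\sigma,z}(y)&=\sum_{x\in G_j^{\sigma,z}}g\Big(y+\sum_{l\le j}A_{il}x_l\Big),
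\qquad
\Psi_j=q^{-(i-1)}\sum_{\sigma,z}\Phi\big(f_j^{\sigma,z},|G_j^{\sigma,z}|\big).
\end{align*}
For $j=0$ there are $|S|r^{i-1}$ nonempty groups. Each is a singleton with
$\Phi=1$, so $\Psi_0=\mu_{i-1}$. For $j=n$, the group with offset
$z=(b_1,\dots,b_{i-1})$ is $S_{i-1}$, and its function is $F_i$. Hence
$\E\Psi_n=\E[N_{i-1}^{1+\kappa}\xi_i^K]$.

Splitting a group according to the value $c=x_j$ gives
\[
G_j^{\sigma,z}=\bigsqcup_{c\in\ff_q}G_{j-1}^{(c,\sigma),\,z+cv_j},\qquad
f_j^{\sigma,z}(y)=\sum_{c\in\ff_q}f_{j-1}^{(c,\sigma),\,z+cv_j}(y+A_{ij}c).
\]
Condition on the entries listed in \eqref{eq:fresh}. This fixes $v_j$ and all
groups and functions with index $j-1$. Lemma~\ref{lem:merge} then applies to
each pair $(\sigma,z)$, with $a=A_{ij}$. The map
$(c,\sigma,z)\mapsto((c,\sigma),z+cv_j)$ is a bijection, so each term of
$\Psi_{j-1}$ is used exactly once. Summing and removing the conditioning, we get
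\[
\E\Psi_j\le\exp(\kappa q^{1-K})\,\E\Psi_{j-1}.
\]
By \eqref{eq:par}, $n\kappa q^{1-K}\le\lambda$. Therefore
$\E\Psi_n\le e^\lambda\mu_{i-1}$, and we divide by $\mu_{i-1}^{1+\kappa}$.
\end{proof}

\begin{lemma}\label{lem:step}
If row $i$ is $p$-fresh, then
$\E|Z_i-Z_{i-1}|\le2e^\lambda\mu_{i-1}^{-\eta}$.
\end{lemma}

\begin{proof}
Averaging \eqref{eq:incr} over $b_i$ and using Cauchy--Schwarz gives
$\E|Z_i-Z_{i-1}|\le\sqrt3\,\E[Z_{i-1}\xi_i]$. Write
\[
Z_{i-1}\xi_i=\big(Z_{i-1}^{1+\kappa}\xi_i^K\big)^{1/K}\cdot
Z_{i-1}^{(K-1-\kappa)/K}\cdot1^{\kappa/K}.
\]
By H\"older's inequality, Lemma~\ref{lem:moment} and $\E Z_{i-1}=1$, the
expectation of this product is at most $e^{\lambda/K}\mu_{i-1}^{-\eta}$.
\end{proof}

To sum over the rows, note that $\mu_{i-1}\ge2^{m-i+1}\mu$. So for every
$\alpha>0$,
\begin{equation}\label{eq:geom}
\sum_{i=1}^m\mu_{i-1}^{-\alpha}\le\frac{\mu^{-\alpha}}{2^\alpha-1}
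\le\frac{3\mu^{-\alpha}}{2\alpha}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lhl}]
Take $\lambda=\ln\frac{15\ln(q^2n)}{p\epsilon}$. If $\lambda/p>n$, no set meets
the hypothesis, because $\ln\mu\le n\ln q$. Otherwise \eqref{eq:eta} gives
$\ln\mu\ge2\lambda/\eta$. Since $Z_0=1$, Lemma~\ref{lem:step}, \eqref{eq:geom}
and \eqref{eq:eta} give
\[
\E|Z-1|\le\frac{3e^\lambda\mu^{-\eta}}\eta\le\frac{3e^{-\lambda}}\eta\le\epsilon.
\qedhere
\]
\end{proof}

For constant $p$, Theorem~\ref{thm:lhl} would give \MB\ only the factor
$n^{O(\log\log n)}$. However, the algorithm does not need $Z$ to be close to
$1$. It only needs $Z>0$. The high power of the bias in Lemma~\ref{lem:moment}
lets us keep control of the process even when $Z_i$ is polynomially small.

\begin{lemma}\label{lem:hit}
Let $\lambda=\ln(eq/p)$. If all rows are $p$-fresh and
$\ln\mu\ge10\lambda/\eta$, then $\Pr(N=0)\le1/4$.
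\end{lemma}

\begin{proof}
Put $\tau_i=\mu_{i-1}^{-\eta/2}$. Then
$\tau_i\le\mu^{-\eta/2}\le e^{-5\lambda}$, so $\sqrt{3q}\,\tau_i\le1/2$. We have
$\max_y|F_i(y)|\le\sqrt q\,\|F_i\|$. Hence, whenever $\xi_i\le\tau_i$, equation
\eqref{eq:incr} gives
\[
Z_i\ge(1-\sqrt{3q}\,\tau_i)Z_{i-1}\ge\exp(-2\sqrt{3q}\,\tau_i)Z_{i-1}.
\]
By \eqref{eq:geom},
\[
2\sqrt{3q}\sum_i\tau_i\le\frac{6\sqrt{3q}}\eta e^{-5\lambda}
=K\cdot\frac{30\sqrt{3q}\ln q}p\Big(\frac p{eq}\Big)^5\le\frac K2 .
\]
So if $N=0$, some row has $\xi_i>\tau_i$, and the first such row has
$Z_{i-1}\ge e^{-K/2}$. For that row,
\[
Z_{i-1}^{1+\kappa}\xi_i^K\ge e^{-K}\mu_{i-1}^{-\kappa/2}.
\]
For a given $i$, Lemma~\ref{lem:moment} and Markov's inequality bound the
probability of this last event by $e^{K+\lambda}\mu_{i-1}^{-\kappa/2}$. Using
\eqref{eq:geom} again, together with $K\ge2$ and $\lambda\ge1$,
\[
\Pr(N=0)\le\frac3\kappa e^{K+\lambda-5K\lambda}\le\frac3\kappa e^{-6\lambda}
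=\frac{15\ln q}p\Big(\frac p{eq}\Big)^6\le\frac14.\qedhere
\]
\end{proof}

The last step is the quantile argument of~\cite{wish,mmp}, which we give in the
form that we need.

\begin{lemma}\label{lem:red}
Let $\Gamma\ge1$ and $0<\pi<1/2$. Suppose that a hash family satisfies
$\Pr(N=0)\le\pi$ for all $m$ and $S$ with $\mu\ge\Gamma$. If
$\ell\ge\ln(2n'/\delta)/(2(1/2-\pi)^2)$, then $W/(t\Gamma)\le\hat W\le W/\pi$
with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $w_{(k)}$ be the $k$th largest weight, with $w_{(k)}=0$ for $k>q^n$. By the
hypothesis, a call with $i$ rows returns at least
$w_{(\lceil\Gamma t^i\rceil)}$ with probability at least $1-\pi$. By a union
bound over the heaviest points, it returns at most
$w_{(\lfloor\pi t^i\rfloor+1)}$ with probability at least $1-\pi$. Hoeffding's
inequality shows that, with probability at least $1-\delta$,
\[
w_{(\lceil\Gamma t^i\rceil)}\le M_i\le w_{(\lfloor\pi t^i\rfloor+1)}
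\qquad\text{for all }1\le i\le n' .
\]
Assume that this holds. For $u\ge0$ let $T(u)=|\{x:w(x)>u\}|$ and
\[
\hat T(u)=\one[M_0>u]+\sum_{i=1}^{n'}(t^i-t^{i-1})\one[M_i>u].
\]
If $T(u)=0$, then $\hat T(u)=0$. Otherwise $M_0>u$. For $i\ge1$, we have $M_i>u$
if $T(u)\ge\Gamma t^i$, and only if $T(u)>\pi t^i$. Since $T(u)\le t^{n'}$,
telescoping gives $T(u)/(t\Gamma)\le\hat T(u)\le T(u)/\pi$. Now integrate, using
$W=\int_0^\infty T(u)\,du$ and $\hat W=\int_0^\infty\hat T(u)\,du$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wish}]
Let $\lambda=\ln(eq/p)$. If $\lambda/p>n$, no set has $\mu\ge\Gamma$. Otherwise
$\mu\ge\Gamma$ implies $\ln\mu\ge10\lambda/\eta$ by \eqref{eq:eta}, and
Lemma~\ref{lem:hit} applies. In both cases the hypothesis of
Lemma~\ref{lem:red} holds with $\pi=1/4$.
\end{proof}

\section{Lower bounds for sparse Toeplitz hashes}\label{sec:lower}

We now show that little can be gained over Section~\ref{sec:upper}, even when
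the diagonals are independent.

\begin{theorem}\label{thm:lower}
For every $\bar p\in(0,1)$ there are $c>0$ and $n_0$ such that the following
hold for $p$-sparse Toeplitz matrices whenever $0<p\le\bar p$ and $n\ge n_0$.
\begin{enumerate}
\item[(i)] There is a nonzero $w:\Omega\to\{0,1\}$ on which Algorithm~\ref{alg},
with any $\ell\ge8\ln(2n'/\delta)$, returns
\[
\hat W\le\exp\big(-c\min\{n,(\ln n)/p\}\big)\,W
\]
with probability at least $1-\delta$.
\item[(ii)] For every $0<\epsilon\le1/2$ there are $m$ and $S$ with
\[
\ln\mu\ge c\,V\Big(\frac1p\ln\frac{\ln n}{p\epsilon}\Big)
\qquad\text{and}\qquad\E|N/\mu-1|>\epsilon .
\]
\end{enumerate}
\end{theorem}

Rescaling the output does not cure (i), since $\hat W\ge W$ when $w$ is
supported on one point. For fixed $q$, Theorems~\ref{thm:wish}--\ref{thm:lower}
give \eqref{eq:summary} and \eqref{eq:loss}. Since $V(z)=o(n)$ when $z=o(n)$,
they also give the following.

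\begin{corollary}
Fix $q$ and $r$, and let $p=p(n)$ be bounded away from $1$. The worst-case
approximation factor of Algorithm~\ref{alg} with $p$-sparse Toeplitz matrices is
$n^{\Theta(1)}$ if $p$ is constant. It is $e^{o(n)}$ if and only if
$np/\ln n\to\infty$.
\end{corollary}

In the rest of this section $n$ is large, and implied constants depend only on
$\bar p$. Fix $c_0\ge1$ such that $1-p\ge e^{-c_0p}$ for all $p\le\bar p$, and
put $\lambda_0=\ln((\ln n)/p)$. We need the following standard variance form of
the read-$k$ inequality.

\begin{lemma}\label{lem:read}
Let $Y_1,\dots,Y_m$ be functions of independent finite random variables, each of
which is an argument of at most $k$ of the functions. Then
$\Var\sum_iY_i\le k\sum_i\Var Y_i$.
\end{lemma}

\begin{proof}
Take the orthogonal Hoeffding decomposition
$Y_i-\E Y_i=\sum_{I\ne\emptyset}Y_i^I$, where $I$ ranges over sets of variables.
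For each $I$, at most $k$ of the $Y_i^I$ are nonzero. So
$\E(\sum_iY_i^I)^2\le k\sum_i\E(Y_i^I)^2$ by Cauchy--Schwarz. Sum over $I$.
\end{proof}

\begin{lemma}\label{lem:ex}
Let $A$ be $p$-sparse, with $p\le\bar p$.
\begin{enumerate}
\item[(a)] There are $m$ and $S$ with $\ln\mu=\Omega(\min\{n,(\ln n)/p\})$ and
$\Pr(N>0)\le1/4$.
\item[(b)] There are $m$ and $S$ with $\ln\mu=\Omega(V(\lambda_0/p))$ and
$\E|Z-1|>1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case 1: $p\ge n^{-1/4}$.} Let $d=\lfloor\sqrt n\rfloor$. For an integer
$1\le k\le n^{1/4}\ln n$, let $\Sigma_k$ be the set of $0/1$ vectors of weight
$k$ supported on $\{d,2d,\dots,d^2\}$, and let $m=\lfloor k\ln n/20\rfloor$.
Then $1\le m\le d$ and
\[
|\Sigma_k|\ge(d/k)^k\ge n^{k/5}\ge e^{4m}\ge t^me^{2m}.
\]
Let $x\in\Sigma_k$. Because $m\le d$, the coordinates of $Ax$ involve disjoint
sets of $k$ diagonals, so they are independent. With probability
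$\theta=(1-p)^k$ a coordinate involves no active diagonal and is zero.
Otherwise it is uniform. For every nonempty $S\subseteq\Sigma_k$ we thus have
\begin{equation}\label{eq:phi}
\E[Z\mid b]=\prod_{i=1}^m\phi(b_i),\qquad\phi=1-\theta+\theta t\one_B .
\end{equation}
The function $\phi$ has mean $1$, and $1-\sqrt\phi\ge\theta/2$ on at least half
of $\ff_q$. Hence $\E\sqrt\phi=1-\frac12\E(1-\sqrt\phi)^2\le1-\theta^2/16$. By
Jensen's inequality,
\begin{equation}\label{eq:hell}
\E\sqrt Z\le e^{-m\theta^2/16}.
\end{equation}

For (a), take $k=\lceil1/p\rceil$, so that $\theta\ge e^{-2c_0}$. Take any
$S\subseteq\Sigma_k$ of size $\lceil t^me^{m\theta^2/16}\rceil$. Then
$\ln\mu\ge m\theta^2/16=\Omega((\ln n)/p)$, and by \eqref{eq:hell},
\[
\Pr(N>0)\le\E\sqrt N=\sqrt\mu\;\E\sqrt Z\le\sqrt2\,e^{-m\theta^2/32}=o(1).
\]

For (b), take $k=\lceil\lambda_0/(4c_0p)\rceil$ and $S=\Sigma_k$. Then
$\theta^2=\Omega(e^{-\lambda_0/2})$ and $m=\Omega(\lambda_0e^{\lambda_0})$, so
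$m\theta^2\to\infty$. By \eqref{eq:hell},
\[
\E|Z-1|\ge\E(\sqrt Z-1)^2=2-2\E\sqrt Z=2-o(1).
\]
Also $\ln\mu\ge2m=\Omega(\lambda_0(\ln n)/p)=\Omega(V(\lambda_0/p))$.

\medskip
\emph{Case 2: $p<n^{-1/4}$.} Let
\[
m=\lfloor n^{1/5}\rfloor,\qquad
\alpha=\min\Big\{\frac12,\frac{\ln n}{8000\,np}\Big\},\qquad
\nu=\frac{m\,n^{-1/20}}2 .
\]
Then $m=o(\alpha n)$ and $m=o(\nu^2)$. Call $A$ \emph{good} if it has at most
$200np$ nonzero diagonals and at most $20$ nonzero entries in each column. By
Markov's inequality and a union bound, $A$ fails to be good with probability at
most $0.01+n(mp)^{21}=0.01+o(1)$.

Let $J$ contain each coordinate independently with probability $\alpha$,
independently of $(A,b)$. Write $\ff_q^J$ for the set of vectors supported on
$J$. For a fixed good $A$, the support of any given row is disjoint from $J$
with probability at least
\begin{equation}\label{eq:miss}
(1-\alpha)^{200np}\ge e^{-400\alpha np}\ge n^{-1/20}.
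\end{equation}

For (a), fix a good $A$. Let $R$ count the rows $i$ whose support is disjoint
from $J$ and for which $b_i\notin B$. By \eqref{eq:miss} and
Lemma~\ref{lem:read}, $\E R\ge\nu$ and $\Var R\le20\,\E R$. Hence $R>0$ with
probability $1-o(1)$, and then no point of $\ff_q^J$ satisfies the constraints.
Moreover $|J|\ge\alpha n/2$ with probability $1-o(1)$. By averaging, there is a
fixed $J$ with $|J|\ge\alpha n/2$ such that $S=\ff_q^J$ has
$\Pr(N>0)\le0.01+o(1)$. For this set,
$\ln\mu\ge|J|\ln2-m\ln4=\Omega(\alpha n)$, as required.

For (b), keep $J$ random and let $X$ be uniform on $\ff_q^J$. The coordinates of
$X$ are independent. Given its Hamming weight, $X$ is uniform on a Hamming
sphere. Let $U$ be independent and uniform on $B^m$, and put
\[
b'=U-AX,\qquad D(y)=\sum_{i=1}^m(\one_B(y_i)-\rho).
\]
Fix a good $A$. If the support of row $i$ is disjoint from $J$, then
$b'_i\in B$. Otherwise $b'_i$ is uniform. By \eqref{eq:miss} and
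Lemma~\ref{lem:read}, $\E D(b')\ge\nu$ and $\Var D(b')\le20m$. In contrast,
$D(b)$ has mean $0$ and variance at most $m$. Applying Chebyshev's inequality
and averaging over $A$, we get
\[
\Pr(D(b')\ge\nu/2)\ge0.99-o(1),\qquad\Pr(D(b)\ge\nu/2)=o(1).
\]
The weight of $X$ is binomial with mean in $[\alpha n/2,\alpha n]$. So there is
a $k\in[\alpha n/4,4\alpha n/3]$ for which the first bound still holds given
that $X$ has weight $k$. Let $S$ be the sphere of radius $k$. Under this
conditioning, $\Pr(b'=y\mid A)=|\{x\in S:Ax+y\in B^m\}|/(|S|r^m)$. In other
words, $(A,b')$ has density $Z$ with respect to the law of $(A,b)$. It follows
that $\E|Z-1|\ge0.99-o(1)$.

Finally, $|S|\ge(n/k)^k\ge(3/(4\alpha))^{\alpha n/4}$, so
\[
\ln\mu=\Omega(V(\alpha n))=\Omega(V((\ln n)/p))=\Omega(V(\lambda_0/p)).
\]
The last step holds because $\lambda_0\le2\ln n$ if $p\ge1/n$, while
$V((\ln n)/p)=n$ if $p<1/n$.
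\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), take $m$ and $S$ from Lemma~\ref{lem:ex}(a), and let $w=\one_S$. The
first $m$ rows of a larger $p$-sparse matrix form a $p$-sparse matrix. So each
call with $i\ge m$ rows returns $0$ with probability at least $3/4$. By
Hoeffding's inequality, $M_i=0$ for all $i\ge m$ with probability at least
$1-n'e^{-\ell/8}\ge1-\delta$. In that event $\hat W\le t^m=W/\mu$.

For (ii), the argument of $V$ is $(\lambda_0+\ln(1/\epsilon))/p$. If
$\ln(1/\epsilon)\le\lambda_0$, we use Lemma~\ref{lem:ex}(b). Otherwise take
$m=1$, and let $S$ consist of all $0/1$ vectors of weight
\[
k=\Big\lfloor\frac1{2c_0}\min\Big\{n,\frac{\ln(1/\epsilon)}p\Big\}\Big\rfloor .
\]
Here $k\le n/2$, and $k\to\infty$ because $\ln(1/\epsilon)>\ln\ln n$. Hence
$\ln\mu\ge k\ln(n/k)-\ln4=\Omega(V(\ln(1/\epsilon)/p))$. With one row,
\eqref{eq:phi} holds without any spacing of the coordinates, and
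$\theta=(1-p)^k\ge\sqrt\epsilon$. Therefore
$\E|Z-1|\ge\E|\phi-1|=2(1-\rho)\theta\ge\sqrt\epsilon>\epsilon$.
\end{proof}

\section{\MB\ with graded Toeplitz hashes}\label{sec:graded}

By Theorem~\ref{thm:lower}, no single density bounded away from $1$ gives a
constant factor. But Lemma~\ref{lem:step} shows that a row can be very sparse as
long as many points are expected to reach it. We therefore let the density grow
toward the bottom of the matrix. For independent rows, densities that vary with
the row appear in~\cite{br,ma}.

For $h\ge0$, let block $h$ consist of the rows $i$ with $2^h\le m-i+1<2^{h+1}$,
and let
\[
p_h=\min\big\{1,\ 5\ln(q^2n)\,(2h+10)\,2^{-h}\big\}.
\]
This sequence is nonincreasing, and $p_0=1$. Fill all the blocks with $p_h=1$
together with one uniform Toeplitz matrix. Fill each other block with its own
$p_h$-sparse Toeplitz matrix, all choices being independent. We call the result,
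with a uniform $b$, a \emph{graded Toeplitz hash}.

\begin{theorem}\label{thm:graded}
Fix $q$ and $r$ with $2<t=q/r\le4$. Run Algorithm~\ref{alg} with graded Toeplitz
hashes and $\ell\ge\ln(2n'/\delta)/(2(1/2-1/t)^2)$. For every $w\ge0$, we have
$W/t^2\le\hat W\le tW$ with probability at least $1-\delta$. Each hash has
entropy $O(n)$ and an expected $O(n\log^3n)$ nonzero entries.
\end{theorem}

\begin{proof}
Let $\mu\ge t$, and let $m'$ be the number of rows above the uniform part. A row
$i\le m'$ in block $h$ is $p_h$-fresh and has $\mu_{i-1}\ge2^{2^h}$. Apply
Lemma~\ref{lem:step} to it with $p=p_h$ and $\lambda=1$. By \eqref{eq:eta},
$\eta\ge(2h+10)2^{-h}$. Summing over these rows,
\[
\E|Z_{m'}-1|\le\sum_{h\ge0}2^h\cdot2e\cdot2^{-2h-10}<\frac1{20}.
\]

A uniform Toeplitz matrix maps every $x\ne0$ to a uniform vector. Indeed, if
$x_j$ is the last nonzero coordinate, then output $i$ is $a_{i+j}x_j$ plus a
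function of earlier diagonals. So, given the first $m'$ constraints, $N$ is a
sum of pairwise independent indicators with mean $\mu Z_{m'}$. The second moment
bound $\Pr(N>0)\ge(\E N)^2/\E N^2$, applied conditionally, gives
\[
\Pr(N=0)\le\E\frac1{1+\mu Z_{m'}}\le\frac1{1+\mu}+\E|Z_{m'}-1|
\le\frac1{1+t}+\frac1{20}\le\frac1t .
\]
The last step uses $t\le4$. Lemma~\ref{lem:red}, with $\Gamma=t$ and $\pi=1/t$,
now gives the bounds on $\hat W$.

Block $h$ has at most $n2^hp_h=O((h+1)n\log n)$ nonzero entries in expectation,
and there are $O(\log n)$ blocks because $m\le n'=O(n)$. The uniform part and
$b$ have entropy $O(n)$. A sparse block has entropy $O(np_h\log(2/p_h))$. Since
$p_{h+1}\le0.6\,p_h$ whenever $p_h<1$, these entropies sum to $O(n)$.
\end{proof}

\section{Conclusion}

Sparse Toeplitz matrices can be used in \MB, as~\cite{mmp} suggested, but they
do not keep its constant factor. Over a fixed field, a constant density below
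$1$ gives a polynomial factor, and $\omega(\log n)$ nonzero diagonals are what
it takes to get the factor $e^{o(n)}$. Grading the density restores the
constant.

Two questions remain. The first is whether the factor $\ln(e/p)$ in
\eqref{eq:summary} can be removed, which would make the approximation factor
$n^{\Theta(1/p)}$ for $p\ge(\ln n)/n$. The second concerns the number of rows.
Our lower bounds are for the worst $m$, and the examples use $m\le\sqrt n$. For
independent sparse entries, the entropy loss becomes constant once $m$ is large
enough compared with $1/p$~\cite{bg,ma}. We do not know whether the same is true
of a single sparse Toeplitz matrix.

\end{document}
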